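# At Most m + 2n² Dual Network Simplex Pivots Are Needed from Any Dual Feasible Basis

Claude

*Autonomous unpublished manuscript*

*Abstract* We study how many dual simplex pivots are needed for a feasible minimum-cost network-flow problem with $n$ nodes and $m$ arcs when the initial dual feasible basis is arbitrary. We give a rule that makes at most $m+2n^2$ pivots on capacitated networks and at most $n^2/4+O(n\log n)$ pivots on uncapacitated ones. The first bound has the best possible order for dense networks, and the constant $1/4$ in the second is best possible. The rule runs in strongly polynomial time, but it looks ahead: it first obtains an optimal dual solution from another algorithm. For single-source shortest-path problems no look-ahead is needed, and $O(n\log n)$ pivots suffice.

## 1. Introduction

Consider a directed network $G=(N,\mathcal A)$ having $n$ nodes and $m$ arcs, with supplies $b_i$, costs $c_{ij}$ and capacities $u_{ij}\in(0,\infty]$. Let $\mu\le m$ be the number of arcs of finite capacity. The minimum-cost network-flow problem is

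$$
\langle P\rangle\ \begin{cases}\text{minimize}&\sum_{(i,j)\in\mathcal A}c_{ij}x_{ij}\\ \text{subject to}&\sum_{l:(i,l)\in\mathcal A}x_{il}-\sum_{l:(l,i)\in\mathcal A}x_{li}=b_i,\quad i\in N,\\ &0\le x_{ij}\le u_{ij},\quad (i,j)\in\mathcal A.\end{cases}\tag{1.1}
$$

With the convention $\infty\cdot0=0$, its dual can be written as

$$
\langle D\rangle\ \begin{cases}\text{maximize}&g(y)=\sum_{i\in N}b_iy_i+\sum_{(i,j)\in\mathcal A}u_{ij}\min\{0,z_{ij}\}\\ \text{where}&z_{ij}=c_{ij}-y_i+y_j,\quad(i,j)\in\mathcal A.\end{cases}\tag{1.2}
$$

Muramatsu [14] applied the primal-dual symmetric pivoting rule of Chen, Pardalos, and Saunders [9] to the uncapacitated problem with integral data. Starting from any strongly feasible primal tree together with any dual feasible tree, his method finds an optimal solution within $2n^3\max_i b_i$ primal pivots, which alternate with dual pivots. For shortest-path problems he obtained the bound $n(n-1)/2$. He left polynomial bounds for the general problem open.

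Polynomial bounds are known for other rules. Orlin's primal rule [16] makes $O(nm\min\{\log(nC),m\log n\})$ pivots, where $C$ bounds the absolute values of the integral costs. The best bound for a dual rule that we know of is due to Orlin, Plotkin, and Tardos [17]. It is $O(m^2\log n)$ for capacitated networks and $O(n^2\log n)$ for uncapacitated ones. Armstrong and Jin [3] later improved the running time. For the maximum-flow problem, Goldfarb and Chen [11] gave dual rules with at most $2nm$ pivots.

A second line of work assumes that the target basis is known and asks for a short path to it, ignoring the objective function. Balinski [4] proved the sharp bound $(n_1-1)(n_2-1)$ for dual $n_1\times n_2$ transportation polyhedra. The related signature methods solve special classes of transportation problems [5, 6, 13]. For the dual polyhedron of a general uncapacitated network, Borgwardt, Finhold, and Hemmecke [8] proved the bound $\min\{(n-1)m,n^3/6\}$. Primal network-flow polytopes have diameter at most $m+n-1$ [7].

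We determine the worst-case number of dual simplex pivots needed from an arbitrary dual feasible basis, up to a constant factor in terms of $n$ and $\mu$. Every pivot we make removes an arc whose basic flow violates a bound of the given problem, so the dual objective never decreases. Neither a primal feasible tree nor integral data are required. Writing $H_k=1+1/2+\dots+1/k$, we prove the following.

1. An optimal basis is reached within $\mu+2(n-1)^2$ pivots (Theorem 6). Without parallel arcs this is $O(n^2)$, compared with $O(m^2\log n)$ in [17].
2. On uncapacitated networks, $\lfloor(n-2)^2/4\rfloor+2(n-1)H_{n-1}$ pivots suffice (Theorem 9).
3. For single-source shortest-path problems, $(n-1)H_{n-1}$ pivots suffice (Theorem 11).

The lower bounds in Section 6 match the order of the first bound and the leading term of the second. The first bound does not follow from the second, because the usual removal of capacities produces a network with $n+\mu$ nodes.

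The rule behind the first two results begins by computing an optimal solution of $\langle D\rangle$, for example by Orlin's strongly polynomial algorithm [15]. It consults that solution to orient the arcs and to decide which tree arcs to keep. These results therefore concern the number of pivots, and they do not give a faster way of solving $\langle P\rangle$. The rules in [3, 11, 14, 16, 17] use no such look-ahead, and neither does our shortest-path rule.

Two ingredients are borrowed. Permanently keeping arcs that are tight at the optimum is the contraction technique of [8, 15, 17]. Measuring progress by numbers of incident tree arcs comes from the signature method [4, 5]. The new ingredient is that, once a set of nodes with net demand has an entering arc, we can keep making dual simplex pivots without removing its last one. Saturated arcs that ought to be empty can be counted among these entering arcs, and each of them then costs only one additional pivot.

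Section 2 describes the rule and Section 3 counts its pivots. Section 4 adds an initialization that gives the sharp constant for uncapacitated networks. Section 5 treats shortest paths. Section 6 contains the lower bounds, including an exponential one for the symmetric rule itself.

Our standing assumptions are these:

- $G$ is connected and has no loops, and $n\ge2$. Parallel arcs are allowed, although we denote an arc by its ends.
- $\langle P\rangle$ is feasible. In particular $\sum_ib_i=0$.
- A dual feasible basis, as defined below, is given.

For $X\subseteq N$ we write $b(X)=\sum_{i\in X}b_i$. An arc *enters* $X$ if only its head is in $X$, and *leaves* $X$ if only its tail is in $X$.

**Definition 1 (Basis)** A basis is a partition $(\mathcal T,\mathcal L,\mathcal U)$ of $\mathcal A$ in which $\mathcal T$ is a spanning tree and all arcs of $\mathcal U$ have finite capacity. Its flow $x$ is the solution of the equations in (1.1) with $x=0$ on $\mathcal L$ and $x=u$ on $\mathcal U$. Its potential $y$ is determined, up to a constant, by $z=0$ on $\mathcal T$. The basis is *dual feasible* if $z\ge0$ on $\mathcal L$ and $z\le0$ on $\mathcal U$. It is *optimal* if also $0\le x\le u$.

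**Definition 2 (Dual Pivot)** Let the basis be dual feasible, let $(r,s)\in\mathcal T$ have $x_{rs}<0$, and let $Q$ be the node set of the component of $\mathcal T-\{(r,s)\}$ containing $s$. Among the arcs of $\mathcal L$ leaving $Q$ and the arcs of $\mathcal U$ entering $Q$, choose an arc $e$ minimizing $\delta=|z_e|$. The pivot on $(r,s)$ adds $\delta$ to $y$ on $Q$, moves $e$ into $\mathcal T$, and moves $(r,s)$ into $\mathcal L$. It is an *$\mathcal L$-pivot* or a *$\mathcal U$-pivot* according to the set from which $e$ came.

The arc $e$ exists, since otherwise $b(Q)$ would exceed the total capacity leaving $Q$. The new basis is dual feasible, and $g$ increases by $\delta|x_{rs}|$.

To *flip* an arc $(i,j)$ of finite capacity is to substitute $u_{ij}-x_{ij}$ for its flow. This reverses the arc, negates $c_{ij}$ and $z_{ij}$, subtracts $u_{ij}$ from $b_i$ and adds it to $b_j$. A flipped nontree arc changes between $\mathcal L$ and $\mathcal U$, and $g$ changes by a constant. The dual simplex pivot on an arc with $x_{rs}>u_{rs}$ is the pivot of Definition 2 on the flipped arc. Flipping is thus only a change of notation for the dual simplex method.

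Finally, we may assume that every cycle has nonzero cost, where backward arcs are counted negatively. Then

$$z_e\ne0\quad\text{for every nontree arc } e \text{ of every basis.}\tag{1.3}$$

To arrange this, number the nontree arcs of the initial basis $e_1,e_2,\dots$. Add $2^t\varepsilon$ to the cost of $e_t$ if $e_t\in\mathcal L$, and subtract it if $e_t\in\mathcal U$. The initial basis remains dual feasible. Every cycle contains some $e_t$, so it has nonzero cost for all small $\varepsilon>0$. Basic flows do not depend on the costs, and for small $\varepsilon$ the perturbation only breaks ties in Definition 2. In computations $\varepsilon$ is kept as a symbol.

## 2. The Pivoting Rule

Let $y^*$ be an optimal solution of $\langle D\rangle$, called the *guide*, and let $z^*$ be its reduced costs. At the start we flip every arc with $z^*<0$ and every arc of $\mathcal U$ with $z^*=0$. All of these arcs have finite capacity. From now on, all notation refers to the flipped network.

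Besides the current dual feasible basis, the rule keeps a set $\mathcal F\subseteq\mathcal T$ of *frozen* arcs, which never leave the tree. Initially $\mathcal F=\emptyset$. The rule maintains the following condition, which holds after the flips:

$$y^*\text{ is optimal for }\langle D\rangle,\qquad z^*\ge0\text{ on }\mathcal A,\qquad z^*>0\text{ on }\mathcal U,\qquad z^*=0\text{ on }\mathcal F.\tag{2.1}$$

The node sets of the components of $(N,\mathcal F)$ are called *blocks*. A *tree link* is an arc of $\mathcal T-\mathcal F$. A *link* is a tree link or an arc of $\mathcal U$. If there are $k$ blocks, then there are $k-1$ tree links, and they form a tree on the blocks.

Put $h=y-y^*$. For every arc,

$$h_i-h_j=z^*_{ij}-z_{ij}.\tag{2.2}$$

By (2.1), $h$ is constant on each block, $h_i\ge h_j$ for each tree link $(i,j)$, and $h_i>h_j$ for each $(i,j)\in\mathcal U$. In particular, every link joins two different blocks.

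**Definition 3 (Served and Deficient Blocks)** A block $B$ is *served* if $b(B)\le0$ and some link enters $B$. It is *deficient* if no link enters it and either

- $b(B)<0$, or
- $b(B)=0$ and some arc of $\mathcal U$ leaves $B$.

**Definition 4 (Cluster)** The *cluster* $S\subseteq N$ of a deficient block $B$ is built as follows. Start with $S=B$. As long as possible, add to $S$ a served block whose only entering link is a tree link with tail in $S$. The *load* of $B$ is the number of tree links with tail in $S$, wherever their heads lie.

By construction, $S$ induces a connected subgraph of $\mathcal T$, no link enters $S$, and every block in $S$ has nonpositive supply. Moreover, no arc of $\mathcal U$ has its head in $S$.

**Lemma 1** *If $S$ is the cluster of a deficient block $B$, then some tree link $(r,s)$ leaving $S$ has $x_{rs}<0$.*

*Proof*: All arcs entering $S$ belong to $\mathcal L$, and no frozen arc leaves $S$. Summing the equations of (1.1) over $S$ gives

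$$\sum_{\text{tree links } e\text{ leaving }S}x_e\;=\;b(S)-\sum_{e\in\mathcal U\text{ leaving }S}u_e .$$

We have $b(S)\le b(B)\le0$. If $b(B)<0$, the right-hand side is negative. Otherwise some arc of $\mathcal U$ leaves $B$. Its head is outside $S$, so the right-hand side is again negative. $\square$

Call a $\mathcal U$-pivot *critical* if its new tree arc was the only arc of $\mathcal U$ entering the block of its head.

**Lemma 2** *A pivot on an arc $(r,s)$ as in Lemma 1 preserves (2.1) and has the following properties.*

1. *Every served block remains served.*
2. *No block becomes deficient.*
3. *If it is an $\mathcal L$-pivot, then the new tree arc has its tail outside $S$.*
4. *If it is not critical and $B$ remains deficient, then the new cluster $S^+$ of $B$ is contained in $S$.*

*Proof*: The guide and $\mathcal F$ do not change, and $\mathcal U$ gains no arc. Hence (2.1) is preserved. Note that $(r,s)$ is the only arc that ceases to be a link.

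1. Only the block containing $s$ loses an entering link, and this block is outside $S$. If it was served, then a second link entered it, because otherwise it would have been added to $S$.

2. Let $B'$ be deficient after the pivot. By assertion 1 it was not served before. Since $b(B')\le0$, no link entered it then. Any arc of $\mathcal U$ that leaves it now was already in $\mathcal U$. Thus $B'$ was already deficient.

3. The set $S$ contains $r$ and is connected in $\mathcal T-\{(r,s)\}$, so it is disjoint from $Q$. The new tree arc has its tail in $Q$.

4. Suppose not, and let $B'$ be the first block outside $S$ that is added in the construction of $S^+$. Then $b(B')\le0$, and after the pivot the only link entering $B'$ is a tree link $f$ with tail in $S$.

   The arc $f$ is not the new tree arc. For an $\mathcal L$-pivot this follows from assertion 3, and a $\mathcal U$-pivot with new tree arc $f$ would be critical. So $f$ was a tree link before the pivot. Since $B'$ was outside $S$, a second link entered $B'$ at that time, and this link can only be $(r,s)$. Thus two arcs of the old tree joined the disjoint sets $S$ and $B'$, each of which was connected in that tree. This is impossible. $\square$

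When no block is deficient, we freeze an arc. Apart from the initial flips, this is the only step that consults the guide.

**Lemma 3** *Suppose that there are at least two blocks and that none is deficient. Let $f$ be a link whose head has the largest value of $h$, and let $\theta$ be this value. Then $f$ is a tree link, and (2.1) remains true after the update*

$$y^*_i:=y_i-\min\{h_i,\theta\}\quad(i\in N),\qquad \mathcal F:=\mathcal F\cup\{f\}.\tag{2.3}$$

*After the update, only the newly formed block can be deficient.*

*Proof*: Let $X=\{i\mid h_i>\theta\}$. This is a union of blocks, possibly empty, and no link enters any of them. Since they are not deficient, each block $B\subseteq X$ has $b(B)\ge0$.

Every arc leaving $X$ has $z^*>0$. For arcs of $\mathcal U$ this is part of (2.1), and for other arcs it follows from (2.2) and $z\ge0$. Hence, if we add a small $\eta>0$ to $y^*$ on $X$, all reduced costs remain nonnegative and $g$ changes by $\eta\,b(X)$. Optimality of $y^*$ gives $b(X)\le0$.

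It follows that $b(B)=0$ for every block $B\subseteq X$. Since these blocks are not deficient, no arc of $\mathcal U$ leaves any of them. Therefore no arc of $\mathcal U$ has an end in $X$. If $f$ were in $\mathcal U$, its tail would have $h>\theta$ and would lie in $X$. So $f$ is a tree link.

After (2.3), the reduced cost of an arc $(i,j)$ at the guide is

$$z_{ij}+\min\{h_i,\theta\}-\min\{h_j,\theta\}.$$

By (2.2), this number lies between $z_{ij}$ and the old $z^*_{ij}$. It is therefore nonnegative outside $\mathcal U$ and zero on the old frozen arcs. It is zero on $f$, since both ends of $f$ have $h\ge\theta$. It equals the old $z^*_{ij}$ on $\mathcal U$, since the guide changes only on $X$.

The guide changes by a constant on each block of $X$, and these blocks have zero supply. Hence $g(y^*)=\sum_ib_iy_i^*$ is unchanged, which proves (2.1).

Finally, every block other than the new one keeps its supply, its entering links and its leaving arcs of $\mathcal U$. So it does not become deficient. $\square$

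The rule is now stated in full.

```
procedure guided-dual-pivot(T, L, U)
begin
    Compute a guide y*, flip the arcs as described above, and set F := ∅;
    while there is more than one block do
        if some block is deficient then stage;
        else freeze an arc by (2.3);
        endif
end

procedure stage
begin
    Choose a deficient block B of smallest load;
    repeat
        Let S be the current cluster of B;
        Pivot on a tree link (r,s) leaving S with x_rs < 0;
    until B is not deficient or the last pivot was critical;
end
```

## 3. Convergence Analysis

The set $\mathcal U$ never gains an arc, so there are at most $\mu$ $\mathcal U$-pivots in total. It remains to count the $\mathcal L$-pivots.

**Lemma 4** *The number of $\mathcal L$-pivots in a stage is at most the load of $B$ at the start of that stage.*

*Proof*: Consider a pivot that does not end the stage. It removes a tree link with tail in $S$ and creates one new tree link. By Lemma 2(4), the cluster does not grow. Hence the load does not increase. If the pivot is an $\mathcal L$-pivot, the new tree link has its tail outside $S$ by Lemma 2(3), so the load decreases by at least one. By Lemma 1, the load is at least one before every pivot, including the last. $\square$

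**Lemma 5** *If there are $k$ blocks and $d\ge1$ of them are deficient, then $d\le k-1$ and the smallest load is at most $(k-1)/d$.*

*Proof*: By Lemma 1 there is a tree link. The block of its head is not deficient, so $d\le k-1$.

Start at any block in the cluster of $B$ and repeatedly follow the unique entering link backwards. The walk ends at $B$, which has no entering link. Clusters of different deficient blocks are therefore disjoint, and their loads add up to at most $k-1$. $\square$

We can now prove the main result.

**Theorem 6** *Let $\langle P\rangle$ be feasible and have $\mu$ arcs of finite capacity. From any dual feasible basis, guided-dual-pivot reaches an optimal basis in at most*

$$\mu+2(n-1)^2\;\le\; m+2n^2$$

*dual simplex pivots. Apart from computing the optimal dual solution used as its guide, it performs $O(m(\mu+n^2))$ arithmetic operations.*

*Proof*: Consider the number of blocks entered by an arc of $\mathcal U$. Initially it is at most $n-1$, because no such arc enters a node maximizing $h$. Neither a pivot nor a freeze increases this number, and a critical pivot decreases it. Hence at most $n-1$ stages end with a critical pivot. By Lemma 4, these stages contain at most $(n-1)^2$ $\mathcal L$-pivots altogether.

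Call the other stages *ordinary*. By Lemma 2(2), no stage increases the number $d$ of deficient blocks, and an ordinary stage decreases it. The ordinary stages before the first freeze thus start with distinct values of $d$. By Lemmas 4 and 5, the number of their $\mathcal L$-pivots is at most

$$\sum_{d=1}^{n-1}\frac{n-1}{d}=(n-1)H_{n-1}.\tag{3.1}$$

Since $(n-1)/d\le n-d$ for $1\le d\le n-1$, this is at most $n(n-1)/2$.

After the $t$-th freeze there are $n-1-t$ tree links, and by Lemma 3 at most one block is deficient. So at most one ordinary stage occurs before the next freeze, and it contains at most $n-1-t$ $\mathcal L$-pivots. Summing over $t$ gives $(n-1)(n-2)/2$.

The total number of pivots is therefore at most

$$\mu+(n-1)^2+\frac{n(n-1)}2+\frac{(n-1)(n-2)}2=\mu+2(n-1)^2 .$$

Every iteration makes a pivot or a freeze, so the procedure terminates.

At termination there is one block. Thus $h$ is constant and $y$ is optimal for $\langle D\rangle$. By (1.3) and complementary slackness, an optimal flow is zero on $\mathcal L$ and at capacity on $\mathcal U$. It is therefore the flow of the final basis, and this basis is optimal.

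The basic flow, all clusters and loads, a pivot, and the update (2.3) can each be computed in $O(m)$ operations. This gives the operation count. $\square$

The coefficients of $\varepsilon$ in the perturbed costs have $O(m)$ bits. If the guide is computed by the algorithm of [15], the whole procedure therefore runs in strongly polynomial time.

## 4. Initialization Issue

In this section the network is uncapacitated. Then $\mathcal U=\emptyset$, no arc is flipped, and no pivot is critical. A basis is just a spanning tree. A block is deficient exactly when it has negative supply and no link enters it. We show that a short initialization lowers the coefficient of $n^2$ to $1/4$.

By the *covering pass* we mean the stages performed before the first freeze. It does not use the guide, and by (3.1) it makes at most $(n-1)H_{n-1}$ pivots.

The *reversed problem* is obtained by reversing all arcs, keeping their costs, and negating $b$. A tree has the same flow and the same reduced costs in both problems, with $y$ replaced by $-y$. In Definition 2, reversal replaces $Q$ by its complement and leaves the candidates for $e$ unchanged. Thus the two problems have the same dual pivots.

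```
procedure solve-uncapacitated(T)
begin
    Apply the covering pass to the reversed problem;
    Apply the covering pass to the original problem;
    guided-dual-pivot(T, A − T, ∅);
end
```

**Lemma 7** *After the two covering passes, a tree arc leaves every node with $b_i>0$, and a tree arc enters every node with $b_i<0$.*

*Proof*: The first pass establishes the first property, and the second pass establishes the second. The second pass removes only arcs whose tails lie in a cluster. These tails have $b_i\le0$, so the first property is preserved. $\square$

The next lemma shows that the remaining stages cannot be both numerous and long.

**Lemma 8** *Suppose that guided-dual-pivot starts from a tree as in Lemma 7, in which $p_0$ nodes are not served. If it performs $R$ stages, then $R\le p_0-1$, and each stage has at most $n-2-R$ pivots.*

*Proof*: Some node has no entering tree arc, so $p_0\ge1$ and we may assume $R\ge1$. At any moment, let

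- $k$ be the number of blocks,
- $p$ be the number of blocks that are not served, and
- $w$ be the number of blocks with positive supply and no leaving link.

Initially $k=n$, $p=p_0$ and $w=0$.

First we bound the load of a deficient block $B$. The other $p-1$ unserved blocks lie outside its cluster. An unserved block with nonpositive supply has no entering link, so it has a leaving link. An unserved block with positive supply has a leaving link unless it is counted by $w$. Hence

$$\text{load of }B\;\le\;(k-1)-(p-1-w)=k+w-p.\tag{4.1}$$

Next we follow $k+w$. A pivot removes a link whose tail block has nonpositive supply, so it does not increase $w$. A freeze decreases $k$ by one, and only the new block can be newly counted by $w$. Thus $k+w$ never increases, and it decreases at any freeze whose new block is deficient.

There is no deficient block at the start. By Lemmas 2(2) and 3, every stage immediately follows a freeze that created its block, and no block is deficient when the stage ends. Therefore

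$$k+w\le n-\rho\quad\text{at the start of the }\rho\text{-th stage.}\tag{4.2}$$

Now we follow $p$. By Lemma 2(1), a pivot does not increase $p$. Each stage decreases it, because $B$ becomes served.

A freeze does not increase $p$ either. This is clear if one of the two merged blocks is unserved. Suppose that both are served and that the frozen arc goes from $B_1$ to $B_2$. A link entering $B_1$ cannot come from $B_2$, since the links form a tree on the blocks. So this link enters $B_1\cup B_2$, and the new block is served.

During the last stage $b(B)<0$, so some block has positive supply. That block is still unserved when the stage ends, so $p\ge1$ at that time. Counting backwards gives

$$p\ge R-\rho+2\quad\text{at the start of the }\rho\text{-th stage.}\tag{4.3}$$

Taking $\rho=1$ shows that $R\le p_0-1$. By (4.1), (4.2) and (4.3), every stage starts with load at most $n-2-R$, and Lemma 4 completes the proof. $\square$

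**Theorem 9** *Let $\langle P\rangle$ be feasible and uncapacitated. From any dual feasible tree, solve-uncapacitated, which uses an optimal dual solution as its guide, reaches an optimal tree in at most*

$$\left\lfloor\frac{(n-2)^2}{4}\right\rfloor+2(n-1)H_{n-1}\tag{4.4}$$

*dual simplex pivots. If the number $q$ of nodes with $b_i\ge0$ is at most $n/2$, then the first term can be replaced by $(q-1)(n-q-1)$.*

*Proof*: The two covering passes account for the second term. By Lemma 8, at most $R(n-2-R)\le\lfloor(n-2)^2/4\rfloor$ further pivots are made. The final tree is optimal by Theorem 6.

After the two passes, every node with $b_i<0$ is served, so $R\le q-1$. The last assertion follows because $R(n-2-R)$ is increasing for $R\le(n-2)/2$. $\square$

The following consequence improves the bound $n^3/6$ of [8] and also makes the path monotone.

**Corollary 10** *Fix $a\in N$, and let $Y=\{y\mid y_a=0,\ y_i-y_j\le c_{ij}\text{ for }(i,j)\in\mathcal A\}$. For any linear function bounded above on $Y$, every vertex of $Y$ is joined to a maximizing vertex by a strictly increasing edge path whose length is at most (4.4).*

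*Proof*: Since $y_a=0$, the function can be written as $\sum_ib_iy_i$ with $\sum_ib_i=0$. By duality, the corresponding uncapacitated problem is feasible. Every vertex of $Y$ is the potential of a dual feasible tree, to which we apply Theorem 9. For the unperturbed costs, a pivot with $\delta=0$ does not change the vertex. A pivot with $\delta>0$ keeps $n-2$ independent arc inequalities tight. It therefore follows an edge of $Y$, and it increases the function by $\delta|x_{rs}|>0$. $\square$

## 5. Application to the Shortest-Path Problems

The problem of finding shortest paths from a node $a$ to all other nodes is the uncapacitated problem with $b_a=n-1$ and $b_i=-1$ for $i\ne a$. Here nothing has to be frozen, so the guide is never computed.

**Theorem 11** *Let $\langle P\rangle$ be feasible and uncapacitated, with $b_i<0$ for all $i\ne a$. From any dual feasible tree, the covering pass reaches an optimal tree in at most $(n-1)H_{n-1}$ dual simplex pivots, without look-ahead.*

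*Proof*: The bound is (3.1). When the pass ends, a tree arc enters each of the $n-1$ nodes other than $a$. The tree has only $n-1$ arcs, so it is directed away from $a$. Each tree arc carries the total demand of the nodes below it, which is positive. The tree is thus primal feasible as well as dual feasible. $\square$

For this problem, the method of [14] uses up to $n(n-1)/2$ primal pivots, alternating with dual pivots, and it needs two initial trees. The dual-based method of Adler and Cosares [1] uses at most $\min\{m-n+1,\,n(n-1)/2\}$ pivots, which remains the better bound on very sparse networks. The primal bound $(n-1)(n-2)/2$ of Goldfarb, Hao, and Kai [12] is not directly comparable with ours, since their method needs no dual feasible solution.

## 6. Lower Bounds

We first show that Theorems 6 and 9 cannot be improved much by any dual rule, with or without look-ahead. The first assertion below is the sharpness of Balinski's bound [4]. We include a proof for completeness.

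**Theorem 12**

1. *For every $n\ge2$ there are a feasible uncapacitated problem on $n$ nodes and a dual feasible tree from which at least $\lfloor(n-2)^2/4\rfloor$ dual pivots are needed.*
2. *For every $n\ge3$ and $\mu\ge1$ there are a feasible problem with $n$ nodes and $\mu$ parallel capacitated arcs, and a dual feasible basis from which at least $\mu-1+\lfloor(n-3)^2/4\rfloor$ dual pivots are needed.*

*Proof*: Take $n_1=\lfloor n/2\rfloor$ sources and $n_2=\lceil n/2\rceil$ sinks. Join source $i$ to sink $j$ by an uncapacitated arc $(i,j)$ of cost $-ij$. For $i<i'$ and $j<j'$, every potential satisfies

$$z_{ij'}+z_{i'j}-z_{ij}-z_{i'j'}=(i'-i)(j'-j)>0.\tag{6.1}$$

A dual feasible tree therefore cannot contain both $(i,j')$ and $(i',j)$. Its $n_1+n_2-1$ index pairs must form a staircase from $(1,1)$ to $(n_1,n_2)$, in which each step increases one coordinate by one. If two staircases differ in exactly one pair, the exchanged pairs have the same predecessor. Hence a pivot changes the sum of the first coordinates by exactly one.

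Let $\mathcal T^0$ be the staircase through $(1,n_2)$, and let $\mathcal T^1$ be the staircase through $(n_1,1)$. By (6.1), both have positive reduced costs on all nontree arcs. Choose $b$ so that the flow of $\mathcal T^1$ equals one on each of its arcs. Then $\mathcal T^1$ is the only optimal tree. The sums of first coordinates of $\mathcal T^0$ and $\mathcal T^1$ differ by $(n_1-1)(n_2-1)=\lfloor(n-2)^2/4\rfloor$. This proves assertion 1.

For assertion 2, take this example on $n-1$ nodes. Add a node with demand $2\mu-1$, and increase the supply of source 1 by the same amount. Join source 1 to the new node by $\mu$ arcs of capacity 2 and costs $1,\dots,\mu$. Start with the cheapest of them in the tree and the others in $\mathcal L$. All of them carry positive flow at the optimum, so $\mu-1$ of them must enter the tree. These pivots do not change the staircase, and the two counts add. $\square$

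Our last result explains why we replaced the symmetric rule. The procedure *primal-dual-pivot* of [14] keeps a primal feasible tree $\mathcal T_P$ and a dual feasible tree $\mathcal T_D$ with $\mathcal T_P\subseteq\mathcal T_D\cup\{e\}$ for one fixed arc $e$ (see Lemma 2 and Corollary 3 of [14]). A primal pivot changes only $\mathcal T_P$, and the procedure stops at an optimal flow. The networks below adapt those of Zadeh [18], in the recursive form used by Disser and Skutella [10].

**Proposition 13** *For every $\ell\ge0$ there are an uncapacitated problem with $O(\ell)$ nodes and arcs, and a pair of primal and dual feasible trees differing in one arc, from which primal-dual-pivot makes at least $2^\ell$ primal pivots, however ties are broken.*

*Proof*: Let $Z_0$ be a single arc $(s_0,t_0)$ of cost 0 and capacity 1. Obtain $Z_\ell$ from $Z_{\ell-1}$ by adding nodes $s_\ell,t_\ell$ and four arcs:

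- $(s_\ell,s_{\ell-1})$ and $(t_{\ell-1},t_\ell)$, of cost 0 and capacity $2^{\ell-1}$;
- $(s_\ell,t_{\ell-1})$ and $(s_{\ell-1},t_\ell)$, of cost $2^\ell-1$ and infinite capacity.

Let $\phi_\ell(\tau)$ be the least cost of sending $\tau\in[0,2^\ell]$ units from $s_\ell$ to $t_\ell$. We claim that $\phi_\ell$ has slope $2j$ on $[j,j+1]$ for $j=0,\dots,2^\ell-1$. This is clear for $\ell=0$.

For $\ell\ge1$, suppose that $\tau'$ units pass through $Z_{\ell-1}$. Then the first two new arcs carry $\tau+\tau'$ in total, and the last two carry $\tau-\tau'$. Such a flow exists exactly when $0\le\tau'\le\min\{\tau,2^\ell-\tau\}$, and its least cost is

$$\phi_{\ell-1}(\tau')+(2^\ell-1)(\tau-\tau').$$

All slopes of $\phi_{\ell-1}$ are less than $2^\ell-1$, so the largest $\tau'$ is best. For $j<2^{\ell-1}$ the slope of $\phi_\ell$ on $[j,j+1]$ is then $2j$. For the other $j$ it is $2(2^\ell-1)-2(2^\ell-j-1)=2j$. This proves the claim.

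Give $s_\ell$ supply $2^\ell$ and $t_\ell$ the same demand, and add an uncapacitated arc $e=(s_\ell,t_\ell)$ of cost $2^{\ell+1}$. Remove the capacities by the standard transformation [2]. The least cost of a feasible flow with $x_e=\xi$ is

$$\psi(\xi)=2^{\ell+1}\xi+\phi_\ell(2^\ell-\xi),\qquad 0\le\xi\le2^\ell.$$

This function is convex and strictly increasing, and its slope changes at every interior integer.

Let $\mathcal T_P$ be a tree that is optimal when the cost of $e$ is replaced by $-1$. Its flow has $x_e=2^\ell$. By Lemma 8 of [14], when the cost of one arc of an optimal tree is raised, dual feasibility can be restored by exchanging at most that arc. This gives $\mathcal T_D$, which differs from $\mathcal T_P$ because $\mathcal T_P$ is not optimal for the true costs.

Consider any primal pivot, and let $y$ and $z$ belong to the current $\mathcal T_D$. Every feasible flow costs at least $\sum_ib_iy_i+z_ex_e$, with equality if it is supported on $\mathcal T_D\cup\{e\}$. Hence one line supports $\psi$ at the values of $x_e$ both before and after the pivot. These values therefore differ by at most one. Since $x_e$ must fall from $2^\ell$ to $0$, at least $2^\ell$ primal pivots are made. $\square$

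## 7. Concluding Remarks

For feasible problems and an arbitrary initial dual feasible basis, we have shown the following.

1. On networks with $n$ nodes and $\mu$ capacitated arcs, parallel arcs being allowed, the worst-case number of dual simplex pivots needed is $\Theta(\mu+n^2)$.
2. On uncapacitated networks this number is $n^2/4+O(n\log n)$.
3. For single-source shortest paths, a rule without look-ahead makes $O(n\log n)$ pivots.

The procedure *primal-dual-pivot* of [14], by contrast, can take exponentially many pivots.

Two questions remain. The upper bounds in the first two statements use an optimal dual solution as a guide, and we do not know whether they can be attained without one. Also, the quadratic lower bound uses a dense network. We do not know whether $O(m)$ dual simplex pivots always suffice on sparse networks.
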